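# Recovering the Power Lost to Knockoffs by Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs obtains finite-sample error control by adding synthetic variables to the data, and the noise in these variables costs power. Ren, Wei and Candès proposed to aggregate many runs of the method, observed that power went up, and asked for a proof. We give one, and show that the gain is compatible with finite-sample control of the false discovery rate (FDR). Our procedure thresholds selection frequencies, or other aggregated scores, at a level computed from the runs. It is valid for every knockoff sampler, statistic and response. We analyze it in the Gaussian linear model with $n$ and $p$ proportional. With Lasso coefficient differences, it is strictly more powerful than the knockoff filter for every effect distribution, noise level, aspect ratio, penalty and FDR level. With correlated covariates, it removes the variance inflation caused by knockoffs, and its power can be close to one where every single-run filter has power close to zero. With independent covariates and a suitable statistic, it comes arbitrarily close to the noise level of Bayes-optimal approximate message passing run without any knockoffs.

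## 1 Introduction

The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) turns any measure of feature importance into a selection rule that controls the FDR. This generality has a price. The statistician must fit a model with twice as many variables, and must tell each variable apart from a copy that may closely resemble it. The first difficulty costs power even for independent covariates (Wang and Janson, 2022; Weinstein et al., 2023). The second can destroy it altogether (Li and Fithian, 2021; Spector and Janson, 2022).

Ren, Wei and Candès (2023) suggested running knockoffs many times and keeping the variables that are selected often. Their aim was stability, but their simulations also showed more power. They closed with two questions: can the power gain be proved, and can the method control the FDR?

The two questions pull against each other. To threshold selection frequencies, one needs to know how they are distributed under the null. Ren et al. either assume a shape for this distribution or fall back on Markov's inequality. Ren and Barber (2024) obtain FDR control by averaging e-values, which again rests on Markov's inequality, and the slack in that inequality can outweigh the gain. We know of no earlier proof that aggregating runs increases power at a fixed guaranteed error level.

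**An overview of our contributions.** Our starting point is that the null distribution of the selection frequencies need not be assumed. In the models we study, it is *identified* by the runs themselves. We turn this into a procedure with finite-sample FDR control (Theorem 1) and prove three results about its power.

- For the usual Lasso statistic, it is strictly more powerful than a single run, at every value of the parameters (Theorem 2).
- For any well-conditioned covariance and Gaussian sampler, the knockoffs affect its power guarantee only through the prediction error of the averaged fit (Theorem 3). It can beat *every* single-run filter by a margin arbitrarily close to one (Corollary 1).
- For independent covariates the price of knockoffs can be removed entirely. There are knockoff statistics whose aggregate matches, to any accuracy, the best message passing algorithm applied to the original data (Theorem 4).

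The number of runs may grow arbitrarily slowly with the dimension.

## 2 A framework for calibrating derandomized knockoffs

**Knockoffs.** We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$. Variable $j$ is null if the response is independent of it given the other variables. Write $\mathcal H_0$ for the set of nulls and $V(S)=|S\cap\mathcal H_0|$. A knockoff matrix $\tilde X$ is independent of $Y$ given $X$, and the law of $[X,\tilde X]$ is unchanged when any column $X_j$ is swapped with $\tilde X_j$.

One run assigns to each variable a *mark* $W_j$ in a compact metric space $\mathcal W$ with a continuous involution $w\mapsto w^-$, called the flip. Swapping $X_j$ with $\tilde X_j$ must flip $W_j$ and leave the other marks alone. We use two examples:

- the usual real statistic in $[-\infty,\infty]$, with $w^-=-w$;
- a triple $(Z_j,\tilde Z_j,\ell_j)$ of two importance scores and a fixed label, where the flip exchanges the scores.

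By Lemma 3.2 of Candès et al. (2018),

$$\text{flipping any subset of the null marks leaves the law of }(W_1,\dots,W_p)\text{ unchanged.}\tag{1}$$

For real marks, a *single-run filter* at level $q\in(0,1)$ selects either nothing or a set $\{j:W_j\ge t\}$ with $t>0$ and $\#\{W_j\le -t\}\le q\,\#\{W_j\ge t\}$. This covers both knockoff and knockoff+.

**Derandomized knockoffs.** Perform $M$ runs, i.i.d. given the data. The *profile* $\nu_j$ of variable $j$ is the empirical distribution of its marks $W_j^1,\dots,W_j^M$. We rank variables by a score $T_j=T(\nu_j)$, for example the selection frequency

$$\Pi_j=\frac1M\sum_{m=1}^M\mathbf 1\{W_j^m>t_0\},\qquad t_0>0.$$

**Calibration.** By (1), the null profiles must add up to a nearly flip-invariant measure. We bound $V(S)$ by asking how many members of $S$ can belong to a set with that property.

Fix a continuous map $\psi:\mathcal W\to\ell^2$ with $\|\psi\|\le1$ and $\psi(w^-)=-\psi(w)$, such that a finite measure that integrates $\psi$ to zero is flip-invariant. One choice is $\psi_k(w)=2^{-k/2}\{f_k(w)-f_k(w^-)\}/2$, with $(f_k)_{k\ge1}$ dense in the unit ball of $C(\mathcal W)$. For real marks one may take $\psi_k(w)=2^{-k/2}\tanh^{2k-1}(w)$. Put

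$$\bar\psi_j=\frac1M\sum_m\psi(W_j^m),\qquad \rho^2=\frac1M\sum_{m,j}\|\psi(W_j^m)\|^2\le p .$$

For a constant $\kappa>0$, define

$$\hat V(S)=\max\Big\{\sum_{j\in S}a_j:\ a\in[0,1]^p,\ \Big\|\sum_{j=1}^pa_j\bar\psi_j\Big\|\le\kappa\rho\Big\},\qquad \bar V(S)=\Big(1+\frac1{4\kappa^2}\Big)\hat V(S).\tag{2}$$

This is a second-order cone program, and it requires no further model fits.

> **Algorithm 1: Calibrated derandomized knockoffs**
>
> **Input:** data $(X,Y)$; a sampler and a statistic; a score $T$; parameters $M,\kappa,q$.
>
> 1. For $m=1,\dots,M$, draw $\tilde X^m$ and compute the marks $W_1^m,\dots,W_p^m$.
> 2. Form the sets $S_\eta=\{j:T_j\ge\eta\}$.
>
> **Output:** the largest $\hat S=S_\eta$, possibly empty, with $\bar V(\hat S)\le q|\hat S|$.

At $M=\infty$, averages become conditional expectations and the output is a function of the data alone.

**Connections to prior literature.** Maximizing over plausible null sets is the idea behind closed testing (Goeman and Solari, 2011; Xu et al., 2025), and $\bar\psi_j$ is a kernel mean embedding (Gretton et al., 2012). Nguyen et al. (2020) aggregate runs through quantiles of p-values. Conditional calibration (Luo et al., 2022; Lee and Ren, 2024) improves knockoffs by resampling the data separately for each variable under test. Ahn et al. (2023) pursue Bayes-optimal power with finite-sample validity through conditional randomization tests.

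The closest work is Takahashi (2024). He used the non-rigorous replica method to predict the limit (6) below, and concluded that selection frequencies rank variables better than a single run does. We prove his prediction and show how to attain the gain with a valid threshold that does not use the unknown parameters.

The proof of Theorem 3 adapts the Stein-formula arguments of Bellec and Zhang (2021, 2023) and Bellec et al. (2025) to fits that share only some of their columns. The negative half of Corollary 1 is a model-X version of the whiteout phenomenon of Li and Fithian (2021).

## 3 Theoretical guarantees: controlling the FDR

**Theorem 1.** *For every distribution of the data, every valid sampler and statistic, and all $M$ and $\kappa$,*

$$\mathbb E\Big[\max_{S\subset[p]}\frac{V(S)}{\bar V(S)}\Big]\le1,$$

*where $0/0=0$. In particular, Algorithm 1 has $\mathrm{FDR}\le q$.*

To prove this, let $\rho_m^2=\sum_j\|\psi(W_j^m)\|^2$ and $\xi_m=\|\sum_{j\in\mathcal H_0}\psi(W_j^m)\|/\rho_m$. Flip the null marks of run $m$ by independent fair coins. This changes neither $\rho_m$ nor, by (1), the law of $\xi_m$. It removes the cross terms from $\mathbb E\xi_m^2$, so $\mathbb E\xi_m^2\le1$. With $\xi^2=M^{-1}\sum_m\xi_m^2$, the Cauchy–Schwarz inequality gives

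$$\Big\|\sum_{j\in\mathcal H_0}\bar\psi_j\Big\|\le\frac1M\sum_m\rho_m\xi_m\le\rho\,\xi .$$

Hence $a=\mathbf 1_{\mathcal H_0}/\max(1,\xi/\kappa)$ is feasible in (2). For all $S$ at once,

$$V(S)\le\max(1,\xi/\kappa)\,\hat V(S)\le\Big(1+\frac{\xi^2}{4\kappa^2}\Big)\hat V(S).$$

The first claim follows from $\mathbb E\xi^2\le1$. The second follows from $V(\hat S)/|\hat S|\le qV(\hat S)/\bar V(\hat S)$. ∎

By the same bound, any data-dependent set with $\bar V(S)\le v$ has per family error rate at most $v$.

## 4 Theoretical guarantees: power gains

Throughout this section $Y=X\beta+\varepsilon$. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma/n)$, the noise is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $n/p\to\delta\in(0,\infty)$. The vector $\beta$ is deterministic. The empirical distribution of $(\beta_j,\mathbf 1\{\beta_j\ne0\})$ converges, with second moments, to the law of $(B,\mathbf 1\{B\neq0\})$, where $0<\mathbb P(B\ne0)<1$.

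We let $M\to\infty$ at any rate, and $\kappa\to\infty$ with $\kappa=o(\sqrt p)$. We write $\mathrm{Pow}(S)$ for the fraction of non-nulls contained in $S$.

### 4.1 Gaussian limits

Our benchmark is a statistician who observes each coefficient directly in Gaussian noise of variance $c$. Let $U=B+\sqrt c\,G$, with $G\sim\mathcal N(0,1)$ independent of $B$, and let $\mathbb P_0$ denote probability given $B=0$. The density of $U$ relative to its null density is

$$L(u)=\mathbb E\exp\{Bu/c-B^2/(2c)\}.$$

Let $t_q$ be the smallest $t\ge0$ with

$$L(0)\,\mathbb P_0(|U|\ge t)\le q\,\mathbb P(|U|\ge t),\tag{3}$$

and put $\mathcal P(c)=\mathbb P(|U|\ge t_q\mid B\ne0)$. Here $L(0)<1$ is the density of the two-sided p-values at one. So $\mathcal P(c)$ is the limiting power of the Benjamini–Hochberg procedure with the sharpest version of the correction of Storey (2002).

Similarly, let $\eta_q$ be the smallest $\eta\ge\inf L$ with

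$$(\inf L)\,\mathbb P_0(L(U)\ge\eta)\le q\,\mathbb P(L(U)\ge\eta),\tag{4}$$

and put $\mathcal P^*(c)=\mathbb P(L(U)\ge\eta_q\mid B\ne0)$. This is the power of the local false discovery rate rule, with the null proportion replaced by its upper bound $\inf L$. The bound is exact when $B\ge0$.

**Definition 1.** The marks $(Z_j^m,\tilde Z_j^m,\ell_j)$ have a *Gaussian limit with noise level $c>0$* if, for each fixed $M$, the empirical distribution over $j$ of $\big(\mathbf 1\{\beta_j\ne0\},\ell_j,(Z_j^m,\tilde Z_j^m)_{m\le M}\big)$ converges weakly in probability to the law of

$$\big(\mathbf 1\{B\ne0\},\ \ell,\ (U+N_m,\tilde N_m)_{m\le M}\big).$$

Here $\ell$ is independent of $(B,U)$. Given $(B,U,\ell)$, the pairs $(N_m,\tilde N_m)$ are i.i.d. centered Gaussian, with a covariance that depends only on $\ell$ and satisfies

$$\operatorname{Var}\tilde N=c+\operatorname{Var}N.\tag{5}$$

Real marks have a *thresholded limit with noise level $c$* if the same convergence holds, without labels, to

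$$W^m=(|U+N_m|-\theta)_+-(|\tilde N_m|-\theta)_+,\tag{6}$$

where $\theta>0$, the variables $N_m$ and $\tilde N_m$ are independent, (5) holds, and $\operatorname{Var}N>0$.

In this picture $U$ is what the data contribute, and $(N,\tilde N)$ is what the knockoffs add. The next two propositions say that Algorithm 1 pays nothing for $(N,\tilde N)$, while a single run always does.

**Proposition 1.**

*(a) Suppose the marks have a Gaussian limit with noise level $c$, and let $\hat U_j$ be the median of $Z_j^1,\dots,Z_j^M$. With $T_j=|\hat U_j|$, we have $\mathrm{Pow}(\hat S)\ge\mathcal P(c)-o_P(1)$. With $T_j=L(\hat U_j)$, we have $\mathrm{Pow}(\hat S)\ge\mathcal P^*(c)-o_P(1)$.*

*(b) Suppose the marks have a thresholded limit with noise level $c$. With $T_j=\Pi_j$ and any fixed $t_0>0$, we have $\mathrm{Pow}(\hat S)\ge\mathcal P(c)-o_P(1)$.*

**Proposition 2.** *Let $W$ be either $|U+N|-|\tilde N|$ or the variable in (6). Suppose that in one run the proportions of variables with $W_j>t$, with $W_j<-t$, and with both $W_j>t$ and $\beta_j\ne0$ converge in probability, uniformly in $t\ge0$, to the corresponding probabilities for $W$. Suppose also that these probabilities are continuous in $t$. Then there is $\epsilon>0$ such that every single-run filter based on $(W_j)$ has power at most $\mathcal P(c)-\epsilon+o_P(1)$.*

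The proofs of all results in this section are in Appendix A.

### 4.2 The Lasso

Let $\Sigma=I$, and let $\tilde X$ be an independent copy of $X$. Fix $\lambda>0$, let $\hat b$ minimize $\frac12\|Y-[X,\tilde X]b\|^2+\lambda\|b\|_1$, and set $W_j=|\hat b_j|-|\hat b_{j+p}|$. This is the statistic used by Ren et al., at a fixed penalty. Write $\mathrm{soft}(\cdot\,;\theta)$ for soft thresholding.

**Theorem 2.** *For every $B,\sigma,\delta,\lambda$ and $q$, these marks have a thresholded limit. Its noise level satisfies*

$$c=\sigma^2+\delta^{-1}\,\mathbb E\big(\mathbb E[\mathrm{soft}(U+N;\theta)\mid U]-B\big)^2 .$$

*Let $\hat S$ be the output of Algorithm 1 with $T_j=\Pi_j$, and let $\hat S^1$ be the output of a single-run filter. There is $\epsilon>0$ such that*

$$\mathrm{Pow}(\hat S)\ge\mathcal P(c)-o_P(1),\qquad \mathrm{Pow}(\hat S^1)\le\mathcal P(c)-\epsilon+o_P(1).$$

Both methods use the same sampler and statistic, and Algorithm 1 has the same finite-sample guarantee as knockoff+.

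A calculation in the limit (6) shows why averaging e-values does not reach $\mathcal P(c)$. Suppose each run uses the threshold $t$, and put $\varphi(u)=\mathbb P(W>t\mid U=u)$. The averaged e-value of Ren and Barber is then $\varphi(U)/\mathbb P(W<-t)$. Their rule selects nothing or a set $\{|U|\ge t'\}$ with

$$q\,\varphi(t')\,\mathbb P(|U|\ge t')\ge\mathbb P(W<-t)\ge L(0)\,\mathbb E_0\varphi>L(0)\,\varphi(t')\,\mathbb P_0(|U|\ge t').$$

The second step is (9) below, and the third is Markov's inequality, which is strict here. Thus $t'>t_q$.

### 4.3 Correlated covariates

Let $\Theta=\Sigma^{-1}$, and choose the units of the covariates so that $\Theta_{jj}=1$. Gaussian knockoffs are $\tilde X=XF+E$, where $F=I-\Theta D$ for a diagonal matrix $D$, and $E$ is independent Gaussian noise. The rows of $A=[X,\tilde X]$ have covariance $\Gamma/n$, where

$$\Gamma=\begin{pmatrix}\Sigma&\Sigma-D\\ \Sigma-D&\Sigma\end{pmatrix}.$$

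We assume that the eigenvalues of $\Gamma$ stay bounded away from $0$ and $\infty$.

Fix $\lambda\ge0$ and $\mu>0$. Let $\hat b$ minimize $\frac12\|Y-Ab\|^2+\lambda\|b\|_1+\frac\mu2\|b\|^2$, with residual $r=Y-A\hat b$ and support $J$. The marks are the debiased coefficients

$$(Z,\tilde Z)=\hat b+h^{-1}\Gamma^{-1}A^\top r,\qquad h=n^{-1}\operatorname{tr}(I+A_JA_J^\top/\mu)^{-1},$$

with labels $\ell_j=\big((\Gamma^{-1})_{jj},(\Gamma^{-1})_{j,j+p}\big)$. We assume that the empirical distribution of $(\beta_j,\mathbf 1\{\beta_j\ne0\},\ell_j)$ converges, with $\ell$ independent of $B$ in the limit. This holds along subsequences when the $\beta_j$ are drawn i.i.d.

Let $\beta^\circ=(\beta,0)$. Let $\bar b=\mathbb E[\hat b_{1:p}+F\hat b_{p+1:2p}\mid X,Y]$ be the fitted predictor averaged over knockoffs. The prediction errors of the averaged fit and of one fit are bounded. Passing to a subsequence, we assume that they converge:

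$$\sigma^2+n^{-1}\mathbb E\|\Sigma^{1/2}(\bar b-\beta)\|^2\to c,\qquad \sigma^2+n^{-1}\mathbb E\|\Gamma^{1/2}(\hat b-\beta^\circ)\|^2\to\tau^2 .$$

**Theorem 3.** *These marks have a Gaussian limit with noise level $c\le\tau^2$ and $\operatorname{Var}\tilde N=\tau^2\ell_1$. With $T_j=|\hat U_j|$, Algorithm 1 has power at least $\mathcal P(c)-o_P(1)$. A single-run filter with $W_j=|Z_j|-|\tilde Z_j|$ has power at most $\mathcal P(c)-\epsilon+o_P(1)$, for some $\epsilon>0$.*

A single run sees $\beta_j$ in noise of variance $\tau^2(\Gamma^{-1})_{jj}\ge\tau^2/(2D_{jj})$. This factor is the reason why the choice of $D$ matters so much, and correlations can force it to be large. After derandomization the variance is $c$, the prediction error. That is the same formula as for the debiased Lasso *without* knockoffs (Celentano et al., 2023). The resulting gain is not special to one competitor.

**Corollary 1.** *For every $q\in(0,1)$ and $\epsilon>0$ there is a model as above in which Algorithm 1 has power at least $1-\epsilon-o_P(1)$, while every single-run filter, with any valid sampler and any statistic, has expected power at most $\epsilon+o(1)$.*

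### 4.4 Removing the price of knockoffs

Return to $\Sigma=I$ with independent knockoffs. Let $\mathrm{mmse}(x)$ be the Bayes risk for estimating $B$ from $B+\sqrt x\,G$, and define

$$\Psi(x)=\sigma^2+\mathrm{mmse}(x)/\delta,\qquad c_0=\sigma^2+\mathbb EB^2/\delta,\qquad c_*=\lim_{t\to\infty}\Psi^{\circ t}(c_0).$$

This is the noise level reached by Bayes-optimal approximate message passing (AMP) on the original data $(X,Y)$. Since $\Psi$ is nondecreasing, no other choice of denoisers does better, including the choice that computes the Lasso. It corresponds to the least estimation error among first-order methods (Celentano et al., 2020), and among all methods when $\Psi$ has a unique fixed point (Reeves and Pfister, 2019).

**Theorem 4.** *For every $c\in(c_*,c_0]$ there is a knockoff statistic, computed with a bounded number of multiplications by $[X,\tilde X]$ and its transpose, whose marks have a Gaussian limit with noise level $c$. With $T_j=L(\hat U_j)$, Algorithm 1 has power at least $\mathcal P^*(c)-o_P(1)$.*

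Like Bayes-optimal AMP, the statistic is tuned to $(B,\sigma,\delta)$. By Theorem 1, its FDR guarantee holds whether or not that tuning is right. Each run may be very noisy, but the statistic is built so that its noise averages out exactly.

## 5 Discussion

In the models studied here, the power that knockoffs give up is not needed for their guarantee. It is lost to the noise of a single draw, and repeated draws recover it. They do so in two ways. They reveal the statistic $U$ hidden under that noise, and they determine its null distribution, so that Markov's inequality is no longer needed.

**Future work.** Theorem 1 is finite-sample and model-free, but the power results are asymptotic. They concern Gaussian designs with a positive fraction of non-nulls. We have not proved rates or run simulations. Identification rests on a deconvolution, so the dimension needed to realize the full gain may be large, particularly when the runs are very noisy. Quantitative bounds, sparser regimes, and a version of Theorem 4 for correlated covariates remain open.

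## Appendix A. Proofs of the main results

Lemmas 1–3 are proved in Appendix B.

### A.1 Proof of Proposition 1

Write $I_j=\mathbf 1\{\beta_j\ne0\}$. For a random probability measure $\nu$ on $\mathcal W$, call a measurable function $a(\nu)\in[0,1]$ *admissible* if the measure $\mathbb E[a(\nu)\nu]$ is flip-invariant.

**Lemma 1.** *Suppose that for each fixed $M$ the empirical distribution of $(I_j,W_j^1,\dots,W_j^M)$ converges weakly in probability to the law of $(I,W^1,\dots,W^M)$, where the $W^m$ are i.i.d. from $\nu$ given $(I,\nu)$. Suppose that $T$ is almost surely continuous at $\nu$, that $\mathbb P(T(\nu)=\eta)=0$, and that*

$$\sup_{a\text{ admissible}}\mathbb E\big[a(\nu)\mathbf 1\{T(\nu)\ge\eta\}\big]<q\,\mathbb P(T(\nu)\ge\eta).\tag{7}$$

*Then $\mathrm{Pow}(\hat S)\ge\mathbb P(T(\nu)\ge\eta\mid I=1)-o_P(1)$.*

The even part of $L$ is $L_2(u)=\mathbb E[e^{-B^2/(2c)}\cosh(Bu/c)]$. It is unbounded and strictly increasing in $|u|$, and $L_2(0)=L(0)$. Since

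$$\frac{\mathbb P(|U|\ge t)}{\mathbb P_0(|U|\ge t)}=\mathbb E_0\big[L_2(U)\,\big|\,|U|\ge t\big],$$

the threshold $t_q$ is finite and (3) is strict for every $t>t_q$. Likewise $L$ is strictly convex and unbounded, so $\eta_q$ is finite and (4) is strict for every $\eta>\eta_q$. It remains to bound the left side of (7) by the left side of (3) or (4). We then let $t\downarrow t_q$ or $\eta\downarrow\eta_q$.

**Proof of (a).** The profile $\nu$ is a function of $(U,\ell)$. Its first marginal has the unique median $U$, so the median is continuous at $\nu$.

Let $a=a(U,\ell)$ be admissible. Under the weight $a$, the pairs $(U+N,\ell)$ and $(\tilde N,\ell)$ have the same law. Compare characteristic functions given $\ell$ and use (5):

$$\mathbb E[a\,e^{i\omega U}\mid\ell]=\mathbb E[a\mid\ell]\;e^{-c\omega^2/2}\qquad\text{for all }\omega.$$

Thus $a(u,\ell)L(u)=\mathbb E[a\mid\ell]$ for almost every $u$. Since $a\le1$, we get $\mathbb E[a\mid\ell]\le\inf L$. For every Borel set $C$,

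$$\mathbb E[a\,\mathbf 1\{U\in C\}]\le(\inf L)\,\mathbb P_0(U\in C)\le L(0)\,\mathbb P_0(U\in C),$$

which gives both claims.

**Proof of (b).** Now $\nu$ is a function of $|U|$ and has no atom at $t_0$. The score $\nu((t_0,\infty])$ is therefore continuous at $\nu$. It is strictly increasing in $|U|$ because $\operatorname{Var}N>0$.

Let $a=a(|U|)$ be admissible with $\mathbb Ea>0$, and weight the probability by $a/\mathbb Ea$. The variables $A_1=(|U+N|-\theta)_+$ and $A_2=(|\tilde N|-\theta)_+$ remain independent, and the law of $A_2$ is unchanged. Admissibility says that $A_1-A_2$ is symmetric. We show that this forces $A_1\overset d=A_2$.

Put $\Lambda_k(z)=\mathbb Ee^{-zA_k}$ for $\operatorname{Re}z\ge0$. Then

$$\Lambda_2(z)=b_0+\int_0^\infty e^{-zx}g(x)\,dx,$$

where $b_0>0$ and $g$ is positive and strictly decreasing. This function has no zeros:

- For real $z$ it is positive.
- For non-real $z$, its imaginary part is, up to sign, the integral of a sine against a strictly decreasing positive function, and so is nonzero.

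Integration by parts gives $|\Lambda_2(z)-b_0|\le2g(0)/|z|$. Hence $\Lambda_2$ is bounded away from zero on the closed half-plane. The ratio $R=\Lambda_1/\Lambda_2$ is therefore bounded and continuous there, and analytic in the interior.

Symmetry of $A_1-A_2$ means that $R(iy)=R(-iy)$ for real $y$. Setting $R(z)=R(-z)$ on the left half-plane produces a bounded entire function, by Morera's theorem. By Liouville's theorem $R\equiv R(0)=1$, and so $A_1\overset d=A_2$.

It follows that the symmetrized weighted density of $U+N$ equals the density of $\tilde N$ on $(\theta,\infty)$. Both are real-analytic, so they agree everywhere. Dividing characteristic functions and using (5), the symmetrized weighted law of $U$ is $\mathcal N(0,c)$. That is, $a(|u|)L_2(u)=\mathbb Ea$ almost everywhere. Hence $\mathbb Ea\le L(0)$, and

$$\mathbb E[a\,\mathbf 1\{|U|\ge t\}]\le L(0)\,\mathbb P_0(|U|\ge t).\qquad∎$$

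### A.2 Proof of Proposition 2

By uniform convergence and compactness, the power is at most $o_P(1)$ plus the maximum of $\mathbb P(W>t\mid B\ne0)$ over the compact set of $t\in[0,\infty]$ with

$$\mathbb P(W<-t)\le q\,\mathbb P(W>t).\tag{8}$$

It suffices to show that each such $t$ gives a value below $\mathcal P(c)$.

Let $\varphi(u)=\mathbb P(W>t\mid U=u)$. If $\mathbb E_0\varphi=0$, the value is $0<\mathcal P(c)$, so assume $\mathbb E_0\varphi>0$. The conditional law of $W$ depends on $u$ only through $|u|$. Under $\mathbb P_0$ the pair $(U+N,\tilde N)$ is exchangeable, by (5). Therefore

$$\mathbb P(W<-t)\ge L(0)\,\mathbb P_0(W<-t)=L(0)\,\mathbb E_0\varphi .\tag{9}$$

With (8), this gives $L(0)\,\mathbb E_0\varphi\le q\,\mathbb E\varphi$.

Since $\operatorname{Var}\tilde N>\operatorname{Var}N$, the event $|\tilde N|>|u+N|$ has positive probability for every $u$. So $\varphi<1$ everywhere.

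Choose $t'$ with $\mathbb P_0(|U|\ge t')=\mathbb E_0\varphi$. The likelihood ratio of $|U|$, for $B\ne0$ against $B=0$, is strictly increasing. By the Neyman–Pearson lemma and $\varphi<1$,

$$\mathbb P(|U|\ge t'\mid B\ne0)>\mathbb E[\varphi(U)\mid B\ne0].$$

In particular $\mathbb P(|U|\ge t')>\mathbb E\varphi$, so $t'$ satisfies (3) and $t'\ge t_q$. The left side of the last display is thus at most $\mathcal P(c)$. ∎

### A.3 Proofs of Theorems 2 and 4

Given Lipschitz functions $f_0,f_1,\dots$, run AMP on $A=[X,\tilde X]$. Start from $x^0=0$ and $r^0=Y$, and iterate

$$z^t=x^t+A^\top r^t,\qquad x^{t+1}=f_t(z^t),\qquad r^{t+1}=Y-Ax^{t+1}+\frac{r^t}n\sum_{k=1}^{2p}f_t'(z_k^t).$$

The pairs $(z_j^t,z_{j+p}^t)$ are valid marks.

**Lemma 2.** *These marks have a Gaussian limit with noise level $c_t$, with $N$ and $\tilde N$ independent, $\operatorname{Var}\tilde N=\tau_t^2$ and $\operatorname{Var}N=s_t^2=\tau_t^2-c_t$. Here $\tau_0^2=c_0$ and, with $\bar f_t(u)=\mathbb Ef_t(u+s_tG)$,*

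$$\tau_{t+1}^2=\sigma^2+\delta^{-1}\mathbb E\big[(f_t(B+\tau_tG)-B)^2+f_t(\tau_tG)^2\big],$$

$$c_{t+1}=\sigma^2+\delta^{-1}\mathbb E\big(\bar f_t(B+\sqrt{c_t}\,G)-B\big)^2.\tag{10}$$

The term $f_t(\tau_tG)^2$ is the cost of fitting the knockoff columns. It is absent from (10).

**Proof of Theorem 2.** We apply Proposition 1.3 and Theorem 1.8 of Bayati and Montanari (2012) to the $n\times2p$ design $A$. They give $\alpha>0$ such that, with $f_t=\mathrm{soft}(\cdot\,;\alpha\tau_t)$, we have $\tau_t\to\tau>0$ and

$$\lim_{t\to\infty}\lim_{p\to\infty}p^{-1}\|x^t-\hat b\|^2=0\quad\text{almost surely.}$$

Put $\theta=\alpha\tau$. By Jensen's inequality, $s_{t+1}^2\ge\delta^{-1}\mathbb Ef_t(\tau_tG)^2$, and the right side has a positive limit. So every limit point $c$ of $(c_t)$ lies in $[\sigma^2,\tau^2)$.

The approximation holds for each of $M$ runs. Let $t\to\infty$ in Lemma 2 along a subsequence with $c_t\to c$. This shows that the coefficient pairs $(\hat b_j^m,\hat b_{j+p}^m)_{m\le M}$ converge empirically to $(\mathrm{soft}(U+N_m;\theta),\mathrm{soft}(\tilde N_m;\theta))_{m\le M}$. That is the thresholded limit.

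For fixed $\tau$, the moment $\mathbb E[\mathrm{soft}(U+N_1;\theta)\,\mathrm{soft}(U+N_2;\theta)]$ is strictly increasing in $c$, by Gaussian interpolation. The limit law thus determines $c$. So $c_t$ converges, and (10) yields the stated equation. Proposition 1(b) gives the first inequality.

For the second we check the hypothesis of Proposition 2. The limit $W$ has no atoms other than zero. The proportion of nonzero Lasso coefficients converges to the mass that their limit law puts outside zero (Bogdan et al., 2013; Miolane and Montanari, 2021). Hence the limiting proportion of coefficients with $0<|\hat b_k|\le x$ vanishes as $x\to0$. If $0<|W_j|\le y$, then either one of the two coefficients is of this kind, or the larger of them has magnitude at least $x$. The limiting mass of the second case vanishes as $y\to0$. So the proportion with $0<|W_j|\le y$ vanishes as $y\to0$, and the convergence in Proposition 2 is uniform on $t\ge0$. ∎

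**Proof of Theorem 4.** Choose $t\ge1$ with $\Psi^{\circ t}(c_0)<c$. The map $\Psi$ is continuous and nondecreasing. So for small $\epsilon>0$, any sequence that starts at $c_0$ and obeys $c_{k+1}\le\Psi(c_k)+\epsilon$ has $c_t<c$.

We construct $f_0,\dots,f_{t-1}$ in turn. At step $k$ the numbers $c_k$ and $s_k$ are already determined. Trigonometric polynomials with real frequencies are dense in $L^2$ of any probability measure on $\mathbb R$. So there is a real-valued finite sum $g_k(u)=\sum_l\gamma_le^{i\omega_lu}$, close to the posterior mean of $B$, with

$$\sigma^2+\delta^{-1}\mathbb E\big(g_k(B+\sqrt{c_k}\,G)-B\big)^2\le\Psi(c_k)+\epsilon .$$

Define

$$f_k(u)=\sum_l\gamma_l\,e^{s_k^2\omega_l^2/2}\,e^{i\omega_lu}.$$

This function is real, bounded and Lipschitz, and $\bar f_k=g_k$. By (10), $c_{k+1}\le\Psi(c_k)+\epsilon$. The variances $\tau_k^2$ may be large, but they are finite.

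Thus $c_t<c$. Multiplying $f_{t-1}$ by a factor that decreases from $1$ to $0$ moves $c_t$ continuously to $c_0$, so some factor gives $c_t=c$. Lemma 2 and Proposition 1(a) complete the proof. ∎

### A.4 Proof of Theorem 3

Let $\mathbf G$ be an $n\times d$ standard Gaussian matrix. Let $r\in\mathbb R^n$ be a locally Lipschitz function of $\mathbf G$, which may also depend on independent randomness. For $v\in\mathbb R^d$, let $\partial_vr$ be the $n\times n$ matrix with entries $\sum_lv_l\,\partial r_i/\partial\mathbf G_{i'l}$, and put

$$\mathcal D_v(r)=\langle\mathbf Gv,r\rangle-\operatorname{tr}\partial_vr.$$

The second-order Stein formula (Bellec and Zhang, 2021) gives

$$\mathbb E\,\mathcal D_v(r)^2\le\|v\|^2\,\mathbb E\|r\|^2+\mathbb E\|\partial_vr\|_F^2.\tag{11}$$

**Lemma 3.** *Fix $k$. Consider a sequence of vectors $v_1,\dots,v_k$ and functions $r_1,\dots,r_k$ with $\|v_a\|$ and $\mathbb E\|r_a\|^2$ bounded. Suppose that $\langle r_a,r_b\rangle\to g_{ab}$ in probability and that $\sum_{a,b}\mathbb E\|\partial_{v_a}r_b\|_F^2\to0$. Then the law of $(\mathcal D_{v_a}(r_a))_{a\le k}$ approaches, in bounded-Lipschitz distance, the centered Gaussian law with covariance $\langle v_a,v_b\rangle g_{ab}$.*

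Fix $M\ge2$ and write $\mathbf A=[X,\tilde X^1,\dots,\tilde X^M]=\mathbf G\,\mathbf\Gamma^{1/2}/\sqrt n$, where $\|\mathbf\Gamma\|=O(1)$. For run $m$, let $u^m=\hat b^m-\beta^\circ$ and $K^m=(A_J^\top A_J+\mu I)^{-1}$. Pad both with zeros so that they are indexed by the columns of $\mathbf A$. Then $r^m=\varepsilon-\mathbf Au^m$.

Put $H^m=I-\mathbf AK^m\mathbf A^\top$, so that $h^m=\operatorname{tr}H^m/n$. We have

$$\frac{\mu}{\mu+\|\mathbf A\|^2}\,I\preceq H^m\preceq I,\qquad\|K^m\|\le\frac1\mu,\qquad\|\mathbf AK^m\|\le\frac1{2\sqrt\mu}.$$

Comparing the objective with its value at zero gives $\|r^m\|\le\|Y\|$ and $\mu\|\hat b^m\|^2\le\|Y\|^2$. So $\|r^m\|/\sqrt n$ and $\|u^m\|/\sqrt n$ have bounded moments of all orders.

The conclusion depends only on $c$, $\tau$ and the limit of $(\beta_j,\ell_j)$, so we may pass to further subsequences freely.

**Step 1: derivatives.** By strong convexity, $\hat b^m$ is locally Lipschitz in $(\mathbf A,\varepsilon)$. On each set where its sign pattern is fixed, it solves a linear system. Differentiating that system gives, almost everywhere and with $m$ suppressed,

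$$du=K\big[d\mathbf A^\top r+\mathbf A^\top(d\varepsilon-d\mathbf A\,u)\big],\qquad dr=H(d\varepsilon-d\mathbf A\,u)-\mathbf AK\,d\mathbf A^\top r.\tag{12}$$

**Step 2: concentration.** By (12), the Jacobian of $r^m$ in $(\mathbf G,\varepsilon)$ has operator norm $O(1+\|Y\|/\sqrt n)$. The Gaussian Poincaré inequality shows that $\langle r^m,r^{m'}\rangle/n$ and $\langle\varepsilon,r^m\rangle/n$ have variance $O(1/n)$. Applying (11) to $\varepsilon$ gives $\mathbb E(\langle\varepsilon,r^m\rangle/n-\sigma^2h^m)^2=O(1/n)$.

Along a subsequence, these quantities therefore converge in $L^2$ to constants. In particular $h^m\to h_*$ and $\langle\varepsilon,r^m\rangle/n\to\sigma^2h_*$. The lower bound on $H^m$ gives $h_*>0$.

**Step 3: the residual inner products.** Let $\zeta=\operatorname{tr}(\mathbf\Gamma K^1)/n$. It is bounded, and we may assume that $\mathbb E\zeta\to\zeta_*$. Gaussian integration by parts in $\mathbf A$, with (12), gives

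$$\mathbb E\langle\mathbf Au^1,r^m\rangle=\mathbb E\Big[\zeta\langle r^1,r^m\rangle-h^m\,u^{1\top}\mathbf\Gamma u^m-\tfrac1n u^{1\top}\mathbf\Gamma(K^1+K^m)\mathbf A^\top r^m\Big].$$

The last term is $O(1)$. Since $r^1=\varepsilon-\mathbf Au^1$, we obtain

$$(1+\zeta_*)\lim n^{-1}\langle r^1,r^m\rangle=h_*\big(\sigma^2+\lim n^{-1}\mathbb E\,u^{1\top}\mathbf\Gamma u^m\big).$$

The same calculation with $\varepsilon$ in place of $r^m$ gives $(1+\zeta_*)h_*=1$.

For $m\ne1$, the covariance between the rows of $[X,\tilde X^1]$ and $[X,\tilde X^m]$ is $\Gamma_\times/n$, where $\Gamma_\times=[I,F]^\top\Sigma\,[I,F]$. The runs are i.i.d. given the data, so $\mathbb E\,u^{1\top}\mathbf\Gamma u^m=\mathbb E\|\Sigma^{1/2}(\bar b-\beta)\|^2$. Hence

$$n^{-1}\|r^m\|^2\to h_*^2\tau^2,\qquad n^{-1}\langle r^m,r^{m'}\rangle\to h_*^2c\quad(m\ne m').\tag{13}$$

The Cauchy–Schwarz inequality gives $c\le\tau^2$.

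**Step 4: joint normality.** For a run $m$ and a coordinate $k\le2p$, let $w$ be $\Gamma^{-1}e_k$, placed in the columns of run $m$ and padded with zeros. Put $v(m,k)=\mathbf\Gamma^{1/2}w$. By (12),

$$\partial_{v(m,k)}\big(r^{m'}/\sqrt n\big)=-\frac1n\Big[(w^\top\mathbf\Gamma u^{m'})H^{m'}+\mathbf AK^{m'}\mathbf\Gamma w\,r^{m'\top}\Big].\tag{14}$$

The matrix whose columns are the vectors $\mathbf\Gamma w$, for $k\le 2p$, has bounded norm. So the squared Frobenius norms in (14), summed over $k$, are $O\big((n\|u^{m'}\|^2+p\|r^{m'}\|^2)/n^2\big)$. This has expectation $O(1)$.

On the columns of run $m$, the vector $\mathbf\Gamma w$ equals $e_k$. Taking the trace in (14) with $m'=m$ gives

$$\mathcal D_{v(m,k)}\big(r^m/\sqrt n\big)=h^m\big[(Z^m,\tilde Z^m)_k-\beta^\circ_k\big]+n^{-1}(K^m\mathbf A^\top r^m)_k,$$

and the last term is $O(n^{-1/2})$ in $L^2$.

Within a run, the inner products $\langle v(m,k),v(m,k')\rangle$ form the matrix $\Gamma^{-1}$. Across runs they form $\Gamma^{-1}\Gamma_\times\Gamma^{-1}$. The first block column of $\Gamma$ is $[I,F]^\top\Sigma$, so

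$$\Gamma^{-1}\Gamma_\times\Gamma^{-1}=\begin{pmatrix}\Theta&0\\0&0\end{pmatrix}.$$

Both matrices have bounded norm, so their entries have mean square $O(1/p)$.

Now take two variables $j\ne j'$ and apply Lemma 3 to their $4M$ scores. For all but $o(p^2)$ pairs, the derivative condition holds and the inner products linking $j$ to $j'$ tend to zero. By (13), the vectors $(Z_j^m-\beta_j,\tilde Z_j^m)_{m\le M}$ for $j$ and for $j'$ are asymptotically independent centered Gaussians.

Within a run, the two scores of $j$ have variance $\tau^2\ell_{j,1}$ and covariance $\tau^2\ell_{j,2}$. Across runs the only nonzero covariance is that of $Z_j^m$ with $Z_j^{m'}$, which is $c\,\Theta_{jj}=c$. This is the law in Definition 1, with

$$\operatorname{Cov}(N,\tilde N)=\begin{pmatrix}\tau^2\ell_1-c&\tau^2\ell_2\\ \tau^2\ell_2&\tau^2\ell_1\end{pmatrix}.$$

This matrix is positive semidefinite because the joint covariance is positive semidefinite for every $M$. Empirical averages of bounded Lipschitz functions thus have the right limiting mean and vanishing variance. This proves the Gaussian limit.

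**Step 5: power.** Proposition 1(a) gives the bound for Algorithm 1. The spectrum condition gives $\ell_1>|\ell_2|$, so $|U+N|-|\tilde N|$ has a continuous law given $B$. The convergence in Proposition 2 is therefore uniform, and the single-run bound follows. ∎

### A.5 Proof of Corollary 1

Let $\sigma=1$. Let a tenth of the coefficients equal $b>0$ and the rest equal zero. Let $\Theta$ be block diagonal with $k\times k$ blocks $(I+\mathbf 1\mathbf 1^\top)/2$, so that $\Theta_{jj}=1$ and $\Sigma\preceq2I$. We choose $b$, then $\delta$, then $k$.

**Algorithm 1.** Take $D=\frac2{k+1}I$. Then $\Gamma$ is well conditioned for fixed $k$, and the labels are constant. We have $h\ge1-2p/n$ and $\|r\|\le\|Y\|$, so (13) gives

$$1\le c\le\tau^2\le\frac{1+b^2/(5\delta)}{(1-2/\delta)^2}\le2$$

once $\delta$ is large relative to $b$. This bound does not involve $k$.

Let $t$ solve $\mathbb P_0(|U|\ge t)=q/20$. If $b\ge t$, then $\mathbb P(|U|\ge t)\ge1/20$, so $t$ satisfies (3). Hence $\mathcal P(c)\ge\Phi((b-t)/\sqrt c)$, where $\Phi$ is the standard normal distribution function. For large $b$ this exceeds $1-\epsilon$, uniformly in $c\in[1,2]$.

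**Single runs.** Take any valid sampler and put $d_j=\mathbb E\|X_j-\tilde X_j\|^2/2$. By swap invariance, $\mathbb E\,A^\top A$ has the form $\Gamma$ with $D=\operatorname{diag}(d_j)$. Positivity gives $D\preceq2\Sigma$, and so $D\Theta D\preceq2D$. Testing this against the indicator of a block gives $\frac12(\sum d_j)^2\le2\sum d_j$ on that block. Thus $\sum_{j\le p}d_j\le4p/k$.

Let $P$ be the law of $(X,\tilde X,Y)$, let $P_C$ be its law after swapping the columns in $C\subset[p]$, and let $\bar P=2^{-p}\sum_CP_C$. The laws $P$ and $P_C$ differ only in the conditional mean of $Y$. The differences $X_j-\tilde X_j$ are orthogonal in expectation. Therefore $\mathrm{KL}(P\|P_C)=\sum_{j\in C}\beta_j^2d_j$, and by convexity

$$\mathrm{KL}(P\|\bar P)\le2b^2p/k .$$

Under $\bar P$, the signs of all nonzero $W_j$ are independent fair coins given the magnitudes. Put $x=(1-q)/(1+q)$. If the filter makes $R\ge1$ discoveries, then for some $l\ge R$ the signs of the $l$ largest magnitudes sum to at least $xl$. By Hoeffding's inequality,

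$$\mathbb E_{\bar P}\,e^{x^2R/4}\le1+\sum_{l\ge1}e^{x^2l/4}e^{-x^2l/2}\le1+4/x^2 .$$

The Donsker–Varadhan inequality now gives

$$\mathbb E_PR\le\frac4{x^2}\Big(\frac{2b^2p}k+\log(1+4/x^2)\Big).$$

The expected power is thus at most $80b^2/(x^2k)+o(1)$. Take $k\ge80b^2/(x^2\epsilon)$. ∎

## Appendix B. Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

The probability measures on $\mathcal W$ form a compact space under the metric

$$d(\nu,\nu')=\sum_k2^{-k}\Big|\int f_k\,d\nu-\int f_k\,d\nu'\Big|,$$

where $(f_k)$ is dense in the unit ball of $C(\mathcal W)$. The empirical distribution of $M_0$ i.i.d. draws is within expected distance $M_0^{-1/2}$ of their law. So for $M\ge M_0$, the profile $\nu_j$ is within expected distance $2M_0^{-1/2}$ of the profile built from the first $M_0$ runs.

Apply the hypothesis with $M_0$ runs and then let $M_0\to\infty$. This shows that the empirical distribution of $(I_j,\nu_j)$ converges weakly in probability to the law of $(I,\nu)$.

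Let $Q$ be the law of $\nu$. The set $\{T\ge\eta\}$ has a $Q$-null boundary, so in probability

$$|S_\eta|/p\to\mathbb P(T(\nu)\ge\eta),\qquad\mathrm{Pow}(S_\eta)\to\mathbb P(T(\nu)\ge\eta\mid I=1).$$

Pass to a subsequence along which the convergence is almost sure, and fix an outcome. Let $(a_j)$ attain $\hat V(S_\eta)$, and consider the measure that puts mass $a_j/p$ on $\nu_j$. Any weak limit point of these measures is dominated by $Q$, and so equals $aQ$ with $0\le a\le1$. Moreover,

$$\Big\|p^{-1}\sum_ja_j\bar\psi_j\Big\|\le\kappa/\sqrt p\to0 .$$

Hence $\mathbb E[a(\nu)\nu]$ integrates $\psi$ to zero, and $a$ is admissible. The boundary of $\{T\ge\eta\}$ is also $aQ$-null. So $\limsup\hat V(S_\eta)/p$ is at most the left side of (7).

Since $\kappa\to\infty$, it follows that $\bar V(S_\eta)\le q|S_\eta|$ with probability tending to one. On this event $\hat S\supseteq S_\eta$. ∎

### B.2 Proof of Lemma 2

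We use state evolution for matrix-valued AMP (Javanmard and Montanari, 2013, Theorem 1, applied to rectangular matrices as in their Section 3.5). It reads as follows.

Let $\mathbf A$ be $n\times d$ with i.i.d. $\mathcal N(0,1/n)$ entries, where $d/n$ converges, and let $Y=\mathbf A\beta^\circ+\varepsilon$. Split the columns into finitely many classes with positive limiting proportions. Suppose that on each class the empirical law of $\beta^\circ$ converges with its second moment. Run the iteration of Section A.3 with $x^t\in\mathbb R^{d\times M}$ and $r^t\in\mathbb R^{n\times M}$. The denoiser acts on each row through a Lipschitz map that depends on the class, and the memory term uses $n^{-1}$ times the sum of the row Jacobians.

Then, within each class, the rows of $z^t-\beta^\circ\mathbf 1^\top$ are empirically Gaussian and independent of $\beta^\circ$, with covariance

$$C_t=\sigma^2\mathbf 1\mathbf 1^\top+\lim n^{-1}(x^t-\beta^\circ\mathbf 1^\top)^\top(x^t-\beta^\circ\mathbf 1^\top).$$

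The convergence holds for pseudo-Lipschitz test functions of order two.

Take $\mathbf A=[X,\tilde X^1,\dots,\tilde X^M]$ and $\beta^\circ=(\beta,0,\dots,0)$. The classes are the nulls, the non-nulls, and the $M$ knockoff blocks. On the rows belonging to $X$, apply $f_t$ to every coordinate. On the rows belonging to $\tilde X^m$, apply $f_t$ to coordinate $m$ and set the others to zero. The Jacobians are diagonal, so column $m$ of this iteration is exactly run $m$.

By induction, $C_t=c_t\mathbf 1\mathbf 1^\top+s_t^2I$. The knockoff blocks contribute only to the diagonal, which gives the recursion for $\tau_t^2$. An off-diagonal entry of $C_{t+1}$ equals

$$\sigma^2+\delta^{-1}\mathbb E\big[(f_t(B+\sqrt{c_t}G+s_tG_1)-B)(f_t(B+\sqrt{c_t}G+s_tG_2)-B)\big],$$

where $G,G_1,G_2$ are independent standard Gaussians. This is (10).

It remains to match the $j$th rows of the different blocks. Permuting the columns of $\tilde X^m$ leaves the joint law of the data unchanged. It permutes the knockoff scores of run $m$ and alters no other score. We may therefore match the blocks by independent uniform permutations. The joint empirical distribution then converges to the product of the blockwise limits, which is the claim. ∎

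### B.3 Proof of Lemma 3

Let $\epsilon\to0$ be a positive upper bound on $\sum_{a,b}\mathbb E\|\partial_{v_a}r_b\|_F^2$, and let $\mathsf V=[v_1,\dots,v_k]$. For $x\in\mathbb R^k$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|\partial_{\mathsf Vx}r_b\|_F^2\le\|x\|^2\epsilon .$$

Let $P$ be the projection onto the left singular vectors of $\mathsf V$ whose singular values are at least $\epsilon^{1/4}$. Each of these vectors has the form $\mathsf Vx$ with $\|x\|\le\epsilon^{-1/4}$. Both $Pv_a$ and $(I-P)v_a$ have the form $\mathsf Vx$ with $\|x\|\le1$. Also $\|(I-P)v_a\|\le\epsilon^{1/4}$.

Let $\bar r_a$ be the expectation of $r_a$ over $\mathbf GP$, with everything else held fixed. The Poincaré inequality gives $\mathbb E\|r_a-\bar r_a\|^2\le k\epsilon^{1/2}$. Since $\partial_{Pv_a}\bar r_a=0$,

$$\mathcal D_{v_a}(r_a)-\langle\mathbf GPv_a,\bar r_a\rangle=\mathcal D_{Pv_a}(r_a-\bar r_a)+\mathcal D_{(I-P)v_a}(r_a).$$

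By (11), both terms on the right have second moment $O(\epsilon^{1/2})$.

Given everything except $\mathbf GP$, the vector $(\langle\mathbf GPv_a,\bar r_a\rangle)_{a\le k}$ is centered Gaussian. Its covariance is

$$\langle Pv_a,Pv_b\rangle\,\langle\bar r_a,\bar r_b\rangle=\langle v_a,v_b\rangle\,g_{ab}+o_P(1).$$

The lemma follows. ∎
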